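\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{url}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\MSB}{\mathcal{M}_{SB}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Short Proof of the Optimal Rate of Scalar Linear Error Correcting Delivery with Symmetric Batch Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded caching, a server meets the requests of several users by one broadcast, which each user decodes with the help of its cache. Karat, Thomas and Rajan found the optimal rate of scalar linear delivery when the caches are filled by symmetric batch prefetching and up to $\delta$ subfile-sized transmissions may be corrupted. Their proof combines bounds for error correcting index codes with the decodability of the Yu--Maddah-Ali--Avestimehr (YMA) scheme. We give a short, self-contained proof over every finite field. The main step is to write the whole broadcast as one expression in anticommuting variables. A single substitution then recovers all the messages that the YMA scheme omits. The lower bound is a direct Hamming distance argument. Non-integer cache parameters are covered under memory sharing with separately coded parts. Examples show that the formula can fail if either linearity or separate coding is dropped.
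\end{abstract}

\section{INTRODUCTION}

Coded caching, introduced by Maddah-Ali and Niesen \cite{MaN}, stores parts of a library at the users so that one transmission can later serve several of them. Their placement is known as \textit{symmetric batch prefetching}. If some users request the same file, some of their multicast messages can be redundant. Yu, Maddah-Ali and Avestimehr \cite{YMA} showed which messages may be omitted, and proved that the resulting YMA scheme is optimal among schemes with uncoded prefetching.

Karat, Thomas and Rajan \cite{KTR} allowed $\delta$ of the transmissions to be corrupted. Their main theorem says that, among scalar linear schemes for this placement, it is optimal to protect the YMA messages with a shortest classical linear code. The journal version \cite{KTR2} also treats errors in the caches, which we do not consider.

The proof in \cite{KTR} passes to an index coding problem, shows that the min-rank of its hypergraph equals the generalized independence number, and applies two bounds of Dau, Skachek and Chee \cite{DSC}. The hardest step, that the omitted messages can be reconstructed, is taken from \cite{YMA}. There it is proved in characteristic two, by a double count over the sets that contain one user for each requested file. Other fields require signs. These were supplied, for the more general problem of linear function retrieval, by Wan \textit{et al.} \cite{WSJTC}, following an idea of Sun and Jafar \cite{SuJ}. Their decoding coefficients are signed minors, and Ma and Tuninetti \cite{MaT} analyzed which choices of coefficients work.

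This paper proves the theorem of \cite{KTR} without using any of these results. Its contents are as follows.
\begin{itemize}
\item We prove that the YMA scheme is decodable, over all finite fields at once, by one substitution in an exterior algebra. No cancellations have to be counted and no determinants evaluated (Section \ref{sec:yma}).
\item We obtain the lower bound from the definition of decoding, with no hypergraph, min-rank or binomial summation (Section \ref{sec:yma}).
\item We deduce the average and peak rates of scalar linear delivery, including the convex envelope for memory sharing with separately coded parts. For integer cache parameters, the same two lemmas also settle the case of arbitrary encoders (Section \ref{sec:ec}).
\end{itemize}

The new ingredient is the substitution, which we have not seen used for this purpose. Exterior algebra has been applied to distributed storage, for instance in \cite{DLW}, and our broadcast map is a sum of Koszul differentials. The lower bound only shortens known arguments. The subfiles it uses form the generalized independent set of \cite{KTR}, an acyclic set of the kind found in \cite{BBJK,WTP,YMA}. Restricting an encoder to such a set, and concatenating with a classical code, are the ideas behind the two bounds of \cite{DSC}.

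We write $[K]=\{1,\ldots,K\}$, and $\Fq$ for the field with $q$ elements. Distance means Hamming distance. The least length of a linear code over $\Fq$ with dimension $k$ and minimum distance at least $d$ is $N_q[k,d]$. We set $N_q[0,d]=0$, and $\binom{a}{b}=0$ for $b>a$.

\section{Preliminaries and Background}
This section recalls the placement and the two facts from algebra that we need.

\subsection{Symmetric Batch Prefetching}
There are $N$ files $X_1,\ldots,X_N$ and $K$ users, each able to store $M$ files. Suppose that $r=KM/N$ is an integer. The prefetching $\MSB$ cuts file $X_i$ into equal subfiles $X_{i,A}$, one for each $r$-subset $A$ of $[K]$. User $k$ stores $X_{i,A}$ exactly when $k\in A$. A \textit{library} is an assignment of values to all the subfiles.

\subsection{Anticommuting Variables}
The exterior algebra $\Lambda$ is the associative $\Fq$-algebra generated by $e_1,\ldots,e_K$ subject to
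\[
e_k^2=0,\qquad e_je_k=-e_ke_j .
\]
For $A\subseteq[K]$, let $e_A$ be the product of the $e_k$, $k\in A$, in increasing order, with $e_\emptyset=1$. The following standard facts hold in every characteristic \cite[Ch.~XIX]{Lang}.
\begin{itemize}
\item The monomials $e_A$ form a basis of $\Lambda$.
\item Linear combinations of the $e_k$ also square to zero and anticommute. Hence substituting such a combination for each $e_k$ defines an algebra homomorphism $\Lambda\to\Lambda$.
\end{itemize}

\section{SYSTEM MODEL}
\label{sec:model}
Each file has $F$ symbols of $\Fq$, and we assume as usual that $F$ allows the required splitting. User $k$ requests $X_{d_k}$. The demand $\dd=(d_1,\ldots,d_K)$ is known to everyone, and $N_e(\dd)$ is the number of different files in it.

A \textit{delivery scheme} for $\dd$ is a map $E$ from libraries to words of $n$ transmissions, each of the size of a subfile. Its rate is $n/\binom{K}{r}$. It \textit{corrects $\delta$ errors} if, for every library $X$, each user can find its file from its cache and any word that differs from $E(X)$ in at most $\delta$ transmissions.

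The scheme is \textit{scalar linear} if each transmission is an $\Fq$-linear combination of subfiles. For such a scheme the subfile length is irrelevant. A decoder for one-symbol subfiles can be run on each symbol position separately, and a decoder for longer subfiles handles one symbol by padding with zeros. Unless stated otherwise, we therefore take a subfile to be one symbol.

Let $R^*(\dd,\MSB,\delta)$ be the least rate of a scalar linear scheme that corrects $\delta$ errors. The average rate $R^*(\MSB,\delta)$ is its mean over uniform $\dd\in[N]^K$. The peak rate $R^*_{\text{worst}}(\MSB,\delta)$ is its maximum.

For non-integer $r$, prefetching is defined by \textit{memory sharing}. Before the demand is known, choose weights
\begin{equation}
\lambda_0,\ldots,\lambda_K\ge0,\qquad \sum_j\lambda_j=1,\qquad \sum_j j\lambda_j=r.
\label{eq:weights}
\end{equation}
Part $j$ of each file has $\lambda_jF$ symbols and is prefetched with parameter $j$. The parts are coded separately: each transmission is a linear combination of subfiles with the same $j$, and has their size. At most $\delta$ transmissions in total are corrupted. The rate is the total length sent divided by $F$, and the average and peak rates are also minimized over the weights.

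The statement in \cite{KTR} does not mention scalar linearity or separate coding, but its proof works with min-rank, linear index codes and memory sharing. Examples \ref{ex:nonlin} and \ref{ex:joint} show that the statement is false if either convention is removed.

\section{Optimality of the YMA Scheme over Any Finite Field}
\label{sec:yma}
In this section we fix an integer $r$ and a demand $\dd$, and put $m=N_e(\dd)$. Relabel users and files so that $d_i=i$ for $i\in[m]$. Then every $d_k$ lies in $[m]$. Following \cite{YMA}, we call users $1,\ldots,m$ the \textit{leaders}. Both bounds use the family
\[
\cS=\{S\subseteq[K] : |S|=r+1,\ S\cap[m]\neq\emptyset\}.
\]
Discarding the $(r+1)$-sets without a leader shows that its size is
\begin{equation}
\kappa=\kappa(\dd)=\binom{K}{r+1}-\binom{K-N_e(\dd)}{r+1}.
\label{eq:kappa}
\end{equation}

For each $S\in\cS$, call the subfile $X_{i,S\setminus\{i\}}$ with $i=\min S$ \textit{free}. Different sets give different subfiles. So the libraries in which all other subfiles are zero form a space $W$ of dimension $\kappa$.

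\begin{lem}
\label{lem:lower}
A scheme that corrects $\delta$ errors, linear or not, maps distinct libraries in $W$ to words at distance at least $2\delta+1$.
\end{lem}
\begin{IEEEproof}
Let $X\ne X'$ lie in $W$, and let $i$ be the least index with $X_i\ne X'_i$. Then $i\le m$, so user $i$ requests this file. That user has the same cache under both libraries. Indeed, the files $j<i$ agree, and for $j\ge i$ it stores no free subfile $X_{j,A}$, since all elements of $A$ exceed $j$. As it must output different files in the two cases, no word is within distance $\delta$ of both transmitted words. Their distance therefore exceeds $2\delta$.
\end{IEEEproof}

For each $(r+1)$-subset $S$ of $[K]$, define the message
\begin{equation}
Y_S=\sum_{k\in S}(-1)^{|\{j\in S\,:\,j<k\}|}\,X_{d_k,S\setminus\{k\}}.
\label{eq:YS}
\end{equation}
We send the $\kappa$ messages with $S\in\cS$. In characteristic two this is exactly the YMA scheme. In odd characteristic it is a close variant of the signed scheme of \cite{WSJTC}.

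\begin{lem}
\label{lem:upper}
Every user can recover its file from its cache and the messages $Y_S$, $S\in\cS$.
\end{lem}
\begin{IEEEproof}
Identify file $X_i$ with $\sum_A X_{i,A}e_A\in\Lambda$, and put $u_i=\sum_{k:\,d_k=i}e_k$. The sign in \eqref{eq:YS} is the sign in $e_ke_{S\setminus\{k\}}=\pm e_S$, and $e_ke_A=0$ for $k\in A$. Thus
\begin{equation}
\sum_{|S|=r+1}Y_Se_S=\sum_{k=1}^{K}e_kX_{d_k}=\sum_{i=1}^{m}u_iX_i .
\label{eq:gen}
\end{equation}
Let $\varphi$ be the substitution that replaces $e_i$ by $e_i-u_i$ for each leader $i$ and leaves the other variables alone. The only leader variable in $u_i$ is $e_i$, so $\varphi(u_i)=u_i-u_i=0$. Hence $\varphi$ sends \eqref{eq:gen} to zero. It fixes $e_S$ when $S$ contains no leader, and so
\begin{equation}
\sum_{S\notin\cS}Y_Se_S=-\sum_{S\in\cS}Y_S\,\varphi(e_S).
\label{eq:recover}
\end{equation}
Every user can compute the right side and read off the omitted messages as its coefficients.

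Now let user $k$ lack $X_{d_k,A}$, so that $k\notin A$. By \eqref{eq:YS}, the message $Y_{A\cup\{k\}}$ is $\pm X_{d_k,A}$ plus signed subfiles whose index sets contain $k$. The user has these in its cache and subtracts them.
\end{IEEEproof}

For $\delta=0$, the two lemmas say that $\kappa$ transmissions are necessary and sufficient. This is the optimality of the YMA scheme for this placement.

\begin{exmp}
\label{ex:small}
Take $N=2$, $K=4$, $r=1$ and $\dd=(1,2,1,2)$, and omit braces in subscripts. The free subfiles are $X_{1,2}$, $X_{1,3}$, $X_{1,4}$, $X_{2,3}$ and $X_{2,4}$, so $\kappa=5$. The messages are $Y_{jk}=X_{d_j,k}-X_{d_k,j}$ for $j<k$, and only $Y_{34}$ is omitted. The substitution is $e_1\mapsto-e_3$, $e_2\mapsto-e_4$, and \eqref{eq:recover} reads
\[
Y_{34}=Y_{14}-Y_{12}-Y_{23}.
\]
Both sides equal $X_{1,4}-X_{2,3}$.
\end{exmp}

\section{Optimal Error Correcting Delivery}
\label{sec:ec}
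We can now prove the main theorem of \cite{KTR}, followed by its corollary on the peak rate.

\begin{thm}
\label{thm:main}
Let $q$ be any prime power and $\delta\ge0$ an integer. For scalar linear delivery over $\Fq$ and $r\in\{0,1,\ldots,K\}$, every demand satisfies
\begin{equation}
R^*(\dd,\MSB,\delta)=\frac{N_q[\kappa(\dd),2\delta+1]}{\binom{K}{r}},
\label{eq:main}
\end{equation}
with $\kappa(\dd)$ as in \eqref{eq:kappa}. Consequently
\[
R^*(\MSB,\delta)=\mathbb{E}_{\dd}\left[\frac{N_q[\kappa(\dd),2\delta+1]}{\binom{K}{r}}\right].
\]
For non-integer $r\in[0,K]$, under memory sharing with separately coded parts, $R^*(\MSB,\delta)$ is the lower convex envelope of these values.
\end{thm}
\begin{IEEEproof}
Let a scalar linear scheme $E$ of length $n$ correct $\delta$ errors. By Lemma \ref{lem:lower}, $E(W)$ is a linear code of dimension $\kappa$ and minimum distance at least $2\delta+1$. So $n\ge N_q[\kappa,2\delta+1]$. Conversely, encode $(Y_S)_{S\in\cS}$ with a shortest such code. Each user corrects the errors and then applies Lemma \ref{lem:upper}. This proves \eqref{eq:main}.

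For memory sharing, let $R_j(\dd)$ be the value of \eqref{eq:main} at parameter $j$. The transmissions of each nonempty part must correct $\delta$ errors for that part on their own, since the other parts may be zero and all errors may fall on this one. This condition is clearly also sufficient. For fixed weights, the least rate is therefore $\sum_j\lambda_jR_j(\dd)$. Averaging over $\dd$ and minimizing subject to \eqref{eq:weights} gives, by definition, the lower convex envelope.
\end{IEEEproof}

\begin{cor}
For scalar linear delivery and integer $r$,
\[
R^*_{\text{worst}}(\MSB,\delta)=
\frac{N_q\big[\binom{K}{r+1}-\binom{K-\min\{K,N\}}{r+1},\,2\delta+1\big]}{\binom{K}{r}}.
\]
For non-integer $r$, under memory sharing with separately coded parts, the peak rate is the lower convex envelope of these values.
\end{cor}
\begin{IEEEproof}
The number $\kappa(\dd)$ is nondecreasing in $N_e(\dd)$, and $N_q[k,d]$ is nondecreasing in $k$, as one sees by passing to a subcode. Thus a demand with $N_e(\dd)=\min\{K,N\}$ maximizes all the $R_j(\dd)$ at once.
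\end{IEEEproof}

The proof also gives the answer when the encoder is unrestricted.

\begin{cor}
\label{cor:nonlin}
Let $r$ be an integer, let subfiles and transmissions lie in $\Fq^b$, and put $Q=q^b$. The least length of an arbitrary scheme for $\dd$ that corrects $\delta$ errors equals the least length of a $Q$-ary code with $Q^{\kappa(\dd)}$ words and minimum distance at least $2\delta+1$.
\end{cor}
\begin{IEEEproof}
Now $W$ has $Q^\kappa$ elements, and the proof of Lemma \ref{lem:lower} shows unchanged that $E(W)$ is such a code. Conversely, $(Y_S)_{S\in\cS}$ takes at most $Q^\kappa$ values. Assign distinct codewords to them, and apply Lemma \ref{lem:upper} in each of the $b$ symbol positions.
\end{IEEEproof}

We finish with an instance of the theorem and two examples that show why its conventions are needed.

\begin{exmp}
Let $q=2$ and $\delta=1$ in Example \ref{ex:small}. Shortening the Hamming code of length $15$ gives a $[9,5,3]$ code. Length $8$ is impossible because $2^5\cdot9>2^8$. So nine transmissions are optimal, and the rate for this demand is $9/4$.
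\end{exmp}

\begin{exmp}
\label{ex:nonlin}
Let $N=K=8$, $r=0$, $q=2$ and $\delta=2$, with one-bit files and distinct requests. Then $\kappa=8$, and a linear scheme needs $N_2[8,5]=16$ transmissions \cite{Gra}. The Nordstrom--Robinson code \cite{NoR} has $2^8$ binary words of length $15$ and minimum distance $5$. By Corollary \ref{cor:nonlin}, a nonlinear scheme needs at most $15$ transmissions. Allowing nonlinear schemes therefore lowers both the average and the peak rate.
\end{exmp}

\begin{exmp}
\label{ex:joint}
Let $N=1$, $K=2$, $q=2$ and $\delta=1$. The rates at $r=0,1,2$ are $3$, $3/2$ and $0$, so the envelope at $r=2/3$ is $2$. The weights $\lambda_0=1/3$ and $\lambda_1=2/3$ give three subfiles of size $F/3$. Encoding $X_{1,\emptyset}$ and $X_{1,\{1\}}+X_{1,\{2\}}$ together with a $[5,2,3]$ code serves both users at rate $5/3$. Coding across the parts can thus beat the envelope.
\end{exmp}

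\section{Conclusion}
We have reproved the theorem of Karat, Thomas and Rajan on scalar linear error correcting delivery, over every finite field, from two short lemmas. Any scheme that corrects $\delta$ errors contains a classical code on the $\kappa$ free subfiles. In the other direction, $\kappa$ messages suffice because the full broadcast is $\sum_i u_iX_i$, which vanishes under a substitution that changes only the variables of the leaders.

\end{document}
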